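# Thompson Sampling with an Arbitrary Prior: Sharp Regret Laws for Online Ranking and Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling can be run on any click model, but its regret on a fixed instance is understood only for special models and priors. We determine this regret, in the worst case over priors, for bandits with finitely many arms and observations. For every prior and almost every identifiable instance, the regret is almost surely at most $(H+o(1))\log T$. The constant $H$ is the value of an explicit program, and some prior attains it. For top-down click models with $L$ items, $H$ is bounded by a sum of $L-1$ terms. The expected regret follows a different law: it is $O(\log T\,\varphi(\log\log T))$ almost everywhere, for all priors, if and only if $\sum_j 1/\varphi(j)<\infty$. Drawing $T^{o(1)}$ samples per round removes the extra factor. The exceptional null set can carry linear regret, and an arbitrarily small change of the prior prevents this.

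## 1 Introduction

An online ranking system shows $K$ of $L$ items and learns from clicks. Gauthier et al. (2022) sought one algorithm that works across click models and pays one logarithmic term per item. Their algorithm, UniRank, achieves this under an order assumption. On the position-based model (PBM), however, the best method in their experiments is PB-MHB, an implementation of Thompson sampling (TS). They list its regret as unknown.

The gap is not specific to the PBM. TS is attractive because any structure can be encoded in its prior, whereas its instance-dependent analyses need independent arms, a finite parameter set, or conditions on the prior. We ask what TS guarantees with no condition on the prior, and obtain three answers.

1. **Along almost every trajectory** the regret is logarithmic, and we identify the exact worst-case constant of every model (Theorem 5.1).
2. **In expectation** the regret need not be logarithmic, even with two Bernoulli arms and on half of the prior mass. An integral test gives the exact rate (Theorem 5.2). A multi-sample variant attains the trajectory constant in expectation (Theorem 5.3).
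3. **The exceptional null set** can contain instances with linear regret under a natural hierarchical prior. Every prior can be repaired (Theorem 5.4).

*Table 1: Instance-dependent guarantees. "A.e." refers to the prior and "a.s." to the trajectory.*

| Algorithm | Model | Prior | Regret |
|---|---|---|---|
| TS (this paper) | any | any | $H\log T$ a.s., a.e. (sharp) |
| TS (this paper) | any | any | $\log T(\log\log T)^{1+o(1)}$ expected, a.e. (sharp) |
| TS$^+$ (this paper) | any | any | $H\log T$ expected, a.e. |
| TS (Gopalan et al., 2014) | any | finite support | $O(\log T)$ with high probability |
| TS (Kaufmann et al., 2012) | independent arms | uniform | Lai–Robbins, expected |
| UniRank | ordered click models | none | $O(L/\Delta\,\log T)$ expected |

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 describes the algorithms. Section 5 states and discusses the results. All proofs are in the appendix.

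## 2 Related Work

**Ranking and structured bandits.** TopRank (Lattimore et al., 2018) has regret $O(KL/\Delta\,\log T)$ on a general class of click models. UniRank removes the factor $K$ by adapting the unimodal algorithm OSUB (Combes and Proutière, 2014). For a general structure, the best constant over all algorithms is given by the program of Graves and Lai (1997). TS does not always reach it (Lattimore and Szepesvári, 2017).

**TS on a fixed instance.** With independent Bernoulli arms, TS attains the Lai–Robbins constant (Kaufmann et al., 2012; Agrawal and Goyal, 2013). Many analyses of structured models inflate or temper the posterior (Zhang and Combes, 2024; Jaiswal et al., 2026).

The closest work is that of Gopalan et al. (2014). They prove a high-probability logarithmic bound for finitely supported priors, with a constant optimised over the orders in which arms are eliminated. They expect an extension to continuous priors, and Gopalan and Mannor (2015) give one under conditions on the prior near the truth. Wang (2026) proves almost-sure logarithmic bounds under arbitrary mean constraints, after replacing the posterior by a profile likelihood. Honda and Takemura (2014) and Liu and Li (2016) show that TS is sensitive to its prior.

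**Bayesian arguments.** Given the past, a posterior sample has the same law as the true instance. Russo and Van Roy (2014) used this fact to bound the prior-averaged regret, and it is also our starting point. Our almost-everywhere statements are in the spirit of Doob's (1949) consistency theorem. The example behind Theorem 5.2 was suggested by the failure of almost-sure convergence under conditioning (Blackwell and Dubins, 1963).

## 3 Learning to Rank as a Structured Bandit

At round $t$ the learner plays an arm $a(t)$ from a finite set $\mathcal A$ and observes $y(t)$ in a finite set $\mathcal Y$. The reward is a known function of $a(t)$ and $y(t)$. In ranking, an arm is an ordered list of $K$ items, $y(t)$ is the click vector, and the reward is the number of clicks.

**Definition 3.1 (Instance, model, prior).** An *instance* $\nu$ consists of a law $\nu_a$ on $\mathcal Y$ for each arm, together with a *label* $a^*(\nu)$, which is an arm of highest mean reward. A *model* $\mathcal M$ is a closed set of instances. A *prior* $\pi$ is any Borel probability measure on $\mathcal M$.

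The label only serves to break ties. Any family of instances can be replaced by its closure, and every model is compact.

For the true instance $\nu$, write $a^*=a^*(\nu)$, let $\mu_a$ be the mean reward of $a$, and let $\Delta_a=\mu_{a^*}-\mu_a$. The *trajectory regret* and the *expected regret* are
$$\hat R(T)=\sum_{t\le T}\Delta_{a(t)},\qquad R(T)=\mathbb E_\nu\hat R(T).$$

### 3.1 Modeling Assumption

Let $\|\cdot\|$ be the supremum norm, and define
$$\operatorname{sep}(\nu,\lambda)=\max_{b\in\{a^*(\nu),\,a^*(\lambda)\}}\|\nu_b-\lambda_b\|.$$

**Definition 3.2 (Identifiability).** The instance $\nu$ is *identifiable* if $\operatorname{sep}(\nu,\lambda)>0$ for every $\lambda\in\mathcal M$ with another label.

If $\operatorname{sep}(\nu,\lambda)=0$, then the label of $\lambda$ is optimal for $\nu$. So an instance with a unique optimal arm is identifiable in every model. The theorems need nothing more. The next definition is used only in the corollaries.

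**Definition 3.3 (Top-down click model).** A ranking instance is *top-down* if there is a total order $\succ$ on the items such that:

1. the click probability at position $k$ is a function $\rho(a_1,\dots,a_k)$ of the first $k$ items;
2. $\rho(p,i)\ge\rho(p,j)$ for every prefix $p$ and all items $i\succ j$ outside $p$;
3. the label lists the $K$ best items in order.

**Illustration 3.1.** The cascade model (CM) and the PBM with decreasing position weights are top-down. So is any population mixing such users, provided they share the order on items. The top-down instances form a closed set, and clicks at different positions may be dependent.

## 4 Posterior Sampling Algorithms

Let $N_a(s,t)$ count the plays of $a$ in the rounds of $[s,t)$, and let $\hat\nu_a(s,t)$ be the empirical law of the resulting observations. Define
$$Q_{s,t}(\lambda)=\sum_aN_a(s,t)\,\mathrm{KL}\big(\hat\nu_a(s,t),\lambda_a\big).$$
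Write $N_a(t)=N_a(1,t)$ and $Q_t=Q_{1,t}$. The posterior at round $t$ is $\pi_t(d\lambda)\propto e^{-Q_t(\lambda)}\pi(d\lambda)$. We write $\pi_t(a)$ for the posterior probability of the label $a$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Draw $m_t$ independent samples from $\pi_t$.
> 2. Among their labels, play one with the smallest count $N_a(t)$.
> 3. Observe $y(t)$.

The choice $m_t=1$ is ordinary **TS**. We call **TS$^+$** the choice $m_t=\lceil\exp\sqrt{\log t}\,\rceil$. Repeated sampling is a known way to add optimism (Agrawal and Jia, 2017). Neither algorithm uses the horizon.

## 5 Theoretical Analysis

A confidence-set argument shows that a sample drawn at round $t$ has $Q_t\lesssim\log t$. This constrains the cumulative counts of the arms. We prove more: a sample with a wrong label has $Q_{s,t}\lesssim\log(t/s)$ on windows of every logarithmic length. This constrains the *rates* at which arms are played in logarithmic time, and leads to the following program.

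**Definition 5.1 (The constant $H$).** Let $\nu$ be identifiable. For $a\ne a^*$ and $w\in[0,\infty)^{\mathcal A\setminus\{a^*\}}$, set
$$\mathrm{Alt}_a=\{\lambda\in\mathcal M:\ a^*(\lambda)=a,\ \lambda_{a^*}=\nu_{a^*}\},\qquad I_a(w)=\min_{\lambda\in \mathrm{Alt}_a}\sum_{b\ne a^*}w_b\,\mathrm{KL}(\nu_b,\lambda_b),$$
with $0\cdot\infty=0$ and $\min\varnothing=\infty$. Let
$$\mathcal W=\{w:\ I_a(w)\le1\text{ whenever }w_a>0\},\qquad H(\nu)=\max_{w\in\mathcal W}\sum_aw_a\Delta_a .$$

We call a minimiser in $I_a(w)$ a *witness* for $a$. Identifiability and compactness make $\mathcal W$ bounded, and lower semicontinuity of KL makes it closed. So the maximum is attained.

**Theorem 5.1 (Trajectory regret).** *For every model, every prior and $\pi$-almost every identifiable $\nu$, both TS and TS$^+$ satisfy*
$$\limsup_{T\to\infty}\frac{\hat R(T)}{\log T}\le H(\nu)\qquad\mathbb P_\nu\text{-almost surely.}$$
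*Conversely, for every model and every identifiable $\nu$ in it, there is a finitely supported prior on the model, with an atom at $\nu$, for which $\hat R(T)/\log T\to H(\nu)$ almost surely.*

**Theorem 5.2 (Expected regret of TS).** *Let $\varphi$ be positive and nondecreasing.*

1. *If $\sum_j1/\varphi(j)<\infty$, then for every model and every prior, TS satisfies $R(T)=o(\log T\,\varphi(\log\log T))$ at $\pi$-almost every instance.*
2. *If $\sum_j1/\varphi(j)=\infty$, there is a prior on two Bernoulli arms and a set of instances of prior mass $1/2$, all with gap above $1/7$, on which*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T\,\varphi(\log\log T)}=\infty .$$

Thus $\log T(\log\log T)^{1+\varepsilon}$ is a universal bound and $\log T\log\log T$ is not.

**Theorem 5.3 (Expected regret of TS$^+$).** *For every model, every prior and $\pi$-almost every identifiable $\nu$, TS$^+$ satisfies $\limsup_T R(T)/\log T\le H(\nu)$.*

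**Theorem 5.4 (The exceptional set).**

1. *There is a top-down click model with $L=5$ and $K=4$, a prior, and an identifiable instance at which TS has linear expected regret. The prior density of the attraction probabilities is continuous and positive near this instance.*
2. *For every model, every prior $\pi^0$ and every $\varepsilon\in(0,1)$, there is a prior $\pi\ge(1-\varepsilon)\pi^0$ with the following properties. The upper bounds of Theorems 5.1 and 5.3 hold at **every** identifiable instance, and TS has $R(T)\le(\log T)^{O(1)}$ at every instance.*

We now evaluate $H$. Let $\mathrm{kl}$ denote the Bernoulli divergence.

**Corollary 5.5 (Top-down click models).** *Let $\mathcal M$ consist of top-down instances, and let $a^*=(1,\dots,K)$. Put $\rho_k=\rho(1,\dots,k)$ and $\rho_{k,j}=\rho(1,\dots,k-1,j)$, and suppose $\rho_{k,j}<\rho_k$ for all $k\le K$ and $j>k$. Let $\bar\Delta_{k,j}$ be the largest gap of a list starting with $(1,\dots,k-1,j)$. Then $\nu$ is identifiable and*
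$$H(\nu)\le\sum_{j=2}^L\ \max_{k\le\min(K,\,j-1)}\frac{\bar\Delta_{k,j}}{\mathrm{kl}(\rho_{k,j},\rho_k)} .$$

**Corollary 5.6 (Cascade model).** *Let $\mathcal M$ be the set of all CM instances, labelled by their sorted lists. Suppose the attraction probabilities of $\nu$ satisfy $1>\theta_1>\dots>\theta_K>\theta_j>0$ for all $j>K$. Then*
$$H(\nu)=\sum_{j>K}\frac{\theta_K-\theta_j}{\mathrm{kl}(\theta_j,\theta_K)}\le\sum_{j>K}\frac{2\theta_K}{\theta_K-\theta_j}.$$

This is at most one eighth of the constant proved for UniRank on the CM, whatever the prior.

**Corollary 5.7 (Unstructured and linear rewards).** *Let $\nu$ be identifiable and let rewards lie in $[0,1]$. Then $H(\nu)\le\sum_{a:\Delta_a>0}\Delta_a/\mathrm{kl}(\mu_a,\mu_{a^*})$. If the mean-reward vectors of $\mathcal M$ lie in a subspace of dimension $d$, then also $H(\nu)\le d/(2\Delta_{\min})$, where $\Delta_{\min}$ is the smallest positive gap.*

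The upper bound in Theorem 5.1 rests on the next lemma. For $\gamma\in(0,1)$, let $\sigma_i$ be the first round $s\ge2^i$ with $1-\pi_s(a^*)\le2^{-(1-\gamma)i}$.

**Lemma 5.8 (Window property).** *For $\pi$-almost every $\nu$ and every rational $\gamma\in(0,1)$, the following holds $\mathbb P_\nu$-almost surely for all large $i$. Every sample $\lambda$ drawn at a round $t\ge\sigma_i$ with $a^*(\lambda)\ne a^*$ satisfies*
$$Q_{\sigma_i,t}(\lambda)\le\log(t/2^i)+3\gamma\log t .$$

### 5.1 Discussion

**Remark 5.1 (Meaning of $H$).** The Graves–Lai program minimises regret subject to refuting every alternative. The program for $H$ maximises regret subject to each played arm having an alternative that is not over-refuted. Appendix B.3 shows that $H$ is itself the Graves–Lai value of a sub-problem, obtained by keeping finitely many instances and only the arms that label them.

**Remark 5.2 (Why the expectation behaves differently).** Averaged over the prior, TS misjudges the best arm exactly as often as it misjudges the arm it plays. The second kind of error corrects itself. The first occurs in rare, long episodes. At each scale of $\log\log T$, a prior can concentrate these episodes on a different small set of instances. The Borel–Cantelli lemmas then produce the integral test.

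**Remark 5.3 (Unimodality).** Not every prior exploits unimodality. Consider Bernoulli means that are unimodal on a star, with the best arm at a leaf. Raising the centre and another leaf $j$ to $\mu_{a^*}$ gives an element of $\mathrm{Alt}_j$. Putting no weight on the centre shows that $H$ has a term for each suboptimal leaf, while OSUB pays only for the centre.

**Remark 5.4 (Limitations).** The results are asymptotic, and the lower-order terms depend on the prior and on $|\mathcal A|$. They assume exact sampling, so they cover the posterior targeted by PB-MHB but not its Metropolis–Hastings approximation. The prior of Theorem 5.4 is not claimed to be easy to sample. Corollary 5.5 has as many terms as UniRank's bound, but it assumes top-down clicks and its terms can be larger.

## 6 Conclusion

Thompson sampling needs no regularity of the prior to have logarithmic regret along trajectories, and its worst-case constant is $H$. Its expected regret can be larger by an iterated-logarithm factor, which is characterised exactly and is removed by repeated sampling. We leave open whether this factor can occur on a set of positive measure in an analytic model with a smooth prior.

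---

# Appendix

Appendix A contains the technical lemmas. Appendix B proves Theorems 5.1 and 5.3, Appendix C proves Theorem 5.2, Appendix D proves Theorem 5.4, and Appendix E proves the corollaries.

**Notation.** $\mathcal F_t$ is generated by all samples, arms and observations before round $t$. We write $\mathbb P=\int\mathbb P_\nu\,\pi(d\nu)$ for the joint law of the instance and the run. We repeatedly use the following fact.

> **(S)** Under $\mathbb P$, given $\mathcal F_t$, the instance $\nu$ and the samples of round $t$ are independent with common law $\pi_t$.

Constants $C$ do not depend on time and may change from line to line.

## A Technical Lemmas

### A.1 Concentration

**Lemma A.1.** *There is $C$, depending only on $|\mathcal A|$ and $|\mathcal Y|$, such that for every $\nu$, every $(\mathcal F_t)$-stopping time $\sigma$, every $T\ge3$ and every $x\ge2$,*
$$\mathbb P_\nu\Big(\max_{\sigma\le t\le T}Q_{\sigma,t}(\nu)\ge x\ \Big|\ \mathcal F_\sigma\Big)\le(x\log T)^Ce^{-x}.$$

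*Proof.* Given $\mathcal F_\sigma$, realise the later observations as independent i.i.d. sequences, one per arm. Let $K_{a,n}$ be the KL divergence from the empirical law of the first $n$ terms of sequence $a$ to $\nu_a$. Put $Z_a=\max_{n\le T}nK_{a,n}$. The maximum in the statement is at most $\sum_aZ_a$.

R. Agrawal (2020) proves that $\mathbb E e^{\beta nK_{a,n}}\le(1-\beta)^{1-|\mathcal Y|}$ for $0\le\beta<1$. Take $\beta=1-1/x$. Empirical laws form a reverse martingale, so $(e^{\beta n_0K_{a,n}})_{n\ge n_0}$ is a reverse submartingale. Doob's inequality gives
$$\mathbb P_\nu\big(\exists n\in[n_0,n_0/\beta]:\ nK_{a,n}\ge y\big)\le x^{|\mathcal Y|-1}e^{-\beta^2y}.$$
At most $2x\log T$ such intervals cover the integers of $[1,T]$. Integrating the tail yields $\mathbb Ee^{\beta^3Z_a}\le2x^{|\mathcal Y|+1}\log T$. The $Z_a$ are independent and $\beta^3x\ge x-3$, so Markov's inequality concludes. ∎

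### A.2 Counting Separated Samples

Fix $\eta>0$ and put $n_t=12\eta^{-2}\log t$. An arm $b$ is *young* at round $t$ if $N_b(t)\le n_t$. Round $t$ is *good* if $Q_t\le6\log t$ both at $\nu$ and at every sample of that round. Two facts follow.

* **(F1)** In a good round, $\|\nu_b-\lambda_b\|<\eta$ for every sample $\lambda$ and every arm $b$ that is not young. Indeed, Pinsker's inequality bounds this distance by $2\sqrt{3\log t/N_b(t)}$.
* **(F2)** At most $|\mathcal A|(n+1)$ rounds contain a sample whose label has been played at most $n$ times. Indeed, the arm played in such a round has also been played at most $n$ times.

Let $V_T(\eta)$ count the rounds $t\le T$ in which some sample $\lambda$ has $\operatorname{sep}(\nu,\lambda)\ge\eta$. By compactness, for every $\nu$ and all small enough $\eta$,
$$\hat R(T)\le V_T(\eta)\max_a\Delta_a. \tag{1}$$
If $\nu$ is identifiable and $\eta$ is small enough, $V_T(\eta)$ counts every round containing a sample with a label other than $a^*$.

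Call $\nu$ *regular* if it has the following three properties.

* **(R1)** $\sum_t\mathbb P_\nu(\text{round }t\text{ is not good})<\infty$.
* **(R2)** For some $C$, all large $t$ and all $z\in[t^{-2},1]$, we have $\mathbb P_\nu\big(\min_{t/2\le s<t}\pi_s(a^*)\le z\big)\le z\log^Ct$.
* **(R3)** The conclusion of Lemma 5.8 holds at $\nu$.

**Lemma A.2.** *If $\nu$ satisfies (R1) and (R2), then $V_T(\eta)\le|\mathcal A|(n_T+1)+X_T$ with $X_T$ nondecreasing. Moreover $\mathbb E_\nu X_T\le(\log T)^{O(1)}$ for TS, and $\mathbb E_\nu X_\infty<\infty$ for TS$^+$.*

*Proof.* Let $X_T$ count the rounds $t\le T$ that are not good or at which $a^*$ is young. By (F1), every other round counted by $V_T$ contains a sample with a young label. So (F2) gives the inequality.

Put $z_t=\log^2t/(t\,m_{\lceil t/2\rceil})$. In a round $s\in[t/2,t)$ with $\pi_s(a^*)>z_t$, the label $a^*$ is sampled with conditional probability at least
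$$1-(1-z_t)^{m_s}\ge\frac{\log^2t}{2t}.$$
If $a^*$ is young at $t$, then by (F2) it was sampled in only $O(\log t)$ earlier rounds. Comparison with a binomial variable, Chernoff's bound and (R2) give, for large $t$ and some $c>0$,
$$\mathbb P_\nu(a^*\text{ is young at }t)\le z_t\log^Ct+e^{-c\log^2t}.$$
The sum over $t\le T$ is polylogarithmic for TS and bounded for TS$^+$. Adding (R1) concludes. ∎

Suppose that $\nu$ is also identifiable. Then $\mathbb E_\nu\sum_{s\le T}(1-\pi_s(a^*))\le\mathbb E_\nu V_T(\eta)$ for small $\eta$. Markov's inequality and Borel–Cantelli along $T=2^i$ give, almost surely,
$$V_T(\eta)\le T^{o(1)},\qquad\sum_{s\le T}\big(1-\pi_s(a^*)\big)\le T^{o(1)}. \tag{2}$$
In particular $\sigma_i<2^{i+1}$ for all large $i$. Otherwise the rounds of $[2^i,2^{i+1})$ would contribute at least $2^{\gamma i}$ to the sum.

### A.3 Almost Every Instance Is Regular

**Lemma A.3.** *For TS and for TS$^+$, $\pi$-almost every instance is regular. In particular, Lemma 5.8 holds.*

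*Proof.* **(R1).** By (S), the $\mathbb P$-probability that round $t$ is not good is at most $(1+m_t)\,\mathbb P(Q_t(\nu)>6\log t)$. This is summable by Lemma A.1. Fubini's theorem gives (R1) almost everywhere.

**(R2).** Fix an arm $a$, and let $\tau$ be the first round with $\pi_\tau(a)\le z$. Then
$$\mathbb P(a^*(\nu)=a,\ \tau<\infty)=\mathbb E[\pi_\tau(a);\ \tau<\infty]\le z.$$
Hence $\sum_{i\ge1}i^{-2}2^i\,\mathbb P_\nu(\inf_s\pi_s(a^*)\le2^{-i})$ has a finite $\pi$-integral. For almost every $\nu$ we get $\mathbb P_\nu(\inf_s\pi_s(a^*)\le2^{-i})\le C_\nu i^22^{-i}$ for all $i$, which implies (R2).

**(R3).** Fix $\gamma$ and an arm $a$. Let $\sigma$ be the first round $s\ge2^i$ with $1-\pi_s(a)\le2^{-(1-\gamma)i}$. This is an $(\mathcal F_t)$-stopping time, and it equals $\sigma_i$ when $a^*(\nu)=a$.

Let $t\ge2^i$ be large, let $\lambda$ be a sample of round $t$, and put $x=\log(t/2^i)+3\gamma\log t$. Then
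$$\begin{aligned}
\mathbb P\big(\sigma\le t,\ a^*(\lambda)\ne a,\ Q_{\sigma,t}(\lambda)>x\big)
&=\mathbb P\big(\sigma\le t,\ a^*(\nu)\ne a,\ Q_{\sigma,t}(\nu)>x\big)\\
&\le\mathbb P\big(\sigma\le t,\ a^*(\nu)\ne a\big)\,(x\log t)^Ce^{-x}\\
&\le2^{-(1-\gamma)i}(x\log t)^Ce^{-x}\ \le\ t^{-1-2\gamma+o(1)} .
\end{aligned}$$
The first line is (S). The second is Lemma A.1, applied given $\nu$ and $\mathcal F_\sigma$. The third uses the definition of $\sigma$.

The bound remains summable over $t$ after a union over the $m_t$ samples, the indices $i\le\log_2t$ and the arms $a$. Borel–Cantelli and Fubini conclude. ∎

## B Proof of Theorems 5.1 and 5.3

We prove the upper bounds at every regular identifiable instance. Lemma A.3 then gives the theorems.

### B.1 Upper Bound along Trajectories

Choose $\eta>0$ such that $\operatorname{sep}(\nu,\lambda)\ge\eta$ whenever $a^*(\lambda)\neq a^*$. Fix a trajectory on which (2), (R3) and the strong law for each arm all hold. The strong law has the following consequence.

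> **(L)** If $N_b(s_n,t_n)\to\infty$ and $N_b(t_n)=O(N_b(s_n,t_n))$, then $\hat\nu_b(s_n,t_n)\to\nu_b$.

Let $\lambda^t$ be a sample whose label is played at round $t$.

**Step 1: the counts are logarithmic.** Take $\gamma=1/3$ and $s=\sigma_i$ for one large $i$. Suppose that $a\ne a^*$ is played infinitely often. Along the rounds $t\ge s$ at which it is played, $Q_{s,t}(\lambda^t)\le2\log t$.

By (2), $N_{a^*}(s,t)\sim t$. So (L) and Pinsker's inequality give $\lambda^t_{a^*}\to\nu_{a^*}$. Therefore $\|\lambda^t_a-\nu_a\|\ge\eta$ eventually. Applying (L) and Pinsker's inequality to arm $a$ gives $N_a(t)=O(\log t)$.

**Step 2: a fluid limit.** Let $T_n\to\infty$ realise $\limsup\hat R(T)/\log T$. By Step 1 and Helly's selection theorem, we may assume that
$$\frac{N_a(T_n^u)}{\log T_n}\to f_a(u)\qquad(a\ne a^*,\ 0\le u\le1).$$
Each $f_a$ is nondecreasing, with $0\le f_a(u)\le Cu$.

Let $0<u\le v<v'\le1$, and suppose $f_a(v')>f_a(v)$. Put $d_a=f_a(v')-f_a(u)$, and $d_b=f_b(v)-f_b(u)$ for $b\ne a,a^*$. We claim that
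$$I_a(d)\le v'-u. \tag{3}$$

Fix a rational $\gamma$. Let $t_n$ be the last round before $T_n^{v'}$ at which $a$ is played. For large $n$ we have $t_n\ge T_n^v$. Let $i_n$ be the largest integer with $2^{i_n+2}\le T_n^u$, and put $s_n=\sigma_{i_n}$, so that $s_n\le T_n^u/2$. Property (R3) gives
$$Q_{s_n,t_n}(\lambda^{t_n})\le(v'-u+3\gamma+o(1))\log T_n.$$
Moreover,
$$N_b(s_n,t_n)\ge(d_b-o(1))\log T_n\quad(b\neq a^*),\qquad N_{a^*}(s_n,t_n)\ge t_n/3 .$$
By Step 1, (L) applies to $a^*$ and to every $b$ with $d_b>0$.

Let $\lambda\in\mathcal M$ be a limit point of $(\lambda^{t_n})$. Its label is $a$. Since $t_n/\log T_n\to\infty$, it satisfies $\lambda_{a^*}=\nu_{a^*}$. Joint lower semicontinuity of KL gives $\sum_bd_b\mathrm{KL}(\nu_b,\lambda_b)\le v'-u+3\gamma$. Letting $\gamma\to0$ proves (3).

**Step 3: the rates lie in $\mathcal W$.** Every $\lambda\in\mathrm{Alt}_a$ has $\mathrm{KL}(\nu_a,\lambda_a)\ge2\eta^2$. So (3) with $v=u$ shows that $f_a$ is Lipschitz.

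Let $f$ be differentiable at $u\in(0,1)$. Put $w=f'(u)$ and suppose $w_a>0$. Fix $\varepsilon\in(0,1/2)$, and take $v=u+(1-\varepsilon)h$ and $v'=u+h$. For small $h$ we have $f_a(v')>f_a(v)$ and $d\ge(1-2\varepsilon)hw$ coordinatewise.

The function $I_a$ is monotone and homogeneous, so (3) gives $I_a(w)\le1/(1-2\varepsilon)$. Letting $\varepsilon\to0$ shows that $f'(u)\in\mathcal W$ for almost every $u$. Therefore
$$\limsup_{T\to\infty}\frac{\hat R(T)}{\log T}=\sum_a\Delta_af_a(1)=\int_0^1\sum_a\Delta_af_a'(u)\,du\le H(\nu).\qquad∎$$

### B.2 Upper Bound in Expectation for TS$^+$

By (1) and Lemma A.2, $\hat R(T)/\log T\le C(1+X_\infty)$ for all $T\ge2$, and $X_\infty$ is integrable. The reverse Fatou lemma and Appendix B.1 give Theorem 5.3. ∎

### B.3 A Prior That Attains $H$

If $H(\nu)=0$, take the point mass at $\nu$. Otherwise, let $w\in\mathcal W$ be a maximiser with support $S$. For $a\in S$ choose a witness $\lambda^{(a)}$. Put $D_{ab}=\mathrm{KL}(\nu_b,\lambda^{(a)}_b)$ for $a,b\in S$. These entries are finite because $Dw\le\mathbf 1$.

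Every $v\in[0,\infty)^S$ with $Dv\le\mathbf 1$ belongs to $\mathcal W$. So $w$ solves the linear program $\max\{\Delta^\top v:\ Dv\le\mathbf 1,\ v\ge0\}$. All coordinates of $w$ in $S$ are positive. Duality and complementary slackness therefore give $y\ge0$ with
$$D^\top y=(\Delta_b)_{b\in S},\qquad\mathbf 1^\top y=H(\nu).$$

Let $\pi$ be uniform on $\{\nu\}\cup\{\lambda^{(a)}:a\in S\}$. Only arms of $S\cup\{a^*\}$ are played. The atom $\nu$ is regular, so (2) holds and $N_b(t)=O(\log t)$ for $b\in S$.

Arm $a^*$ does not distinguish $\lambda^{(a)}$ from $\nu$. By the strong law, uniformly in $s\le t$, the posterior odds of $\lambda^{(a)}$ against $\nu$ at round $s$ are $\exp(-(DN(s))_a+o(\log t))$. Hence
$$\sum_{s\le t}\big(1-\pi_s(a^*)\big)\ge t\exp\big(-(DN(t))_a-o(\log t)\big).$$
By (2), $(DN(t))_a\ge(1-o(1))\log t$ for each $a\in S$. Thus
$$\hat R(t-1)=y^\top DN(t)\ge(H(\nu)-o(1))\log t .$$
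Together with Appendix B.1, this proves the converse. It also shows that $H(\nu)=\min\{\Delta^\top v:\ Dv\ge\mathbf 1,\ v\ge0\}$, as stated in Remark 5.1. ∎

## C Proof of Theorem 5.2

### C.1 Convergent Series

Let $\lambda$ be the sample of round $t$, and define the events
$$O_t=\{\|\nu_b-\lambda_b\|\ge\eta\text{ for }b=a^*(\lambda)\},\qquad U_t=\{\|\nu_b-\lambda_b\|\ge\eta\text{ for }b=a^*(\nu)\}.$$
Exchanging $\nu$ and $\lambda$ exchanges these events, so (S) gives $\mathbb P(U_t)=\mathbb P(O_t)$.

In a good round, $O_t$ forces the label of $\lambda$ to be young. By (F2) and the proof of (R1),
$$\int\mathbb E_\nu V_T(\eta)\,\pi(d\nu)\le2\sum_{t\le T}\mathbb P(O_t)\le2|\mathcal A|(n_T+1)+C .$$

Put $T_j=\lceil\exp(e^{j+1})\rceil$. If $\sum_j1/\varphi(j)<\infty$, then $\sum_j\mathbb E_\nu V_{T_j}(\eta)/(e^j\varphi(j))$ has a finite $\pi$-integral. So for almost every $\nu$ and all rational $\eta$, its terms tend to zero. When $j\le\log\log T<j+1$,
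$$\mathbb E_\nu V_T(\eta)\le\mathbb E_\nu V_{T_j}(\eta)=o(e^j\varphi(j))=o\big(\log T\,\varphi(\log\log T)\big).$$
Inequality (1) concludes. ∎

### C.2 Divergent Series

**The prior.** Put $\ell_j=10^j$ and $T_j=20^{\ell_j}$, so that $\log\log T_j\le4j$. By monotonicity, $\sum_j1/\varphi(4j)=\infty$. We can therefore choose $\varepsilon_j\in[0,1/2]$ with
$$\sum_j\varepsilon_j=\infty,\qquad\varepsilon_j\varphi(4j)\to0 .$$
Replace by zero each $\varepsilon_j$ smaller than $j^{-2}$. This preserves both properties. Put $\delta_j=\log(1/\varepsilon_j)/\ell_j$ if $\varepsilon_j>0$, and $\delta_j=0$ otherwise. Then $\sum_j\delta_j<0.02$.

Draw independent bits $\xi_j\sim\mathrm{Ber}(\varepsilon_j)$ and an independent fair bit $b$. Set
$$u(\xi)=\tfrac14\exp\Big(\sum_j\delta_j\xi_j\Big)\in[\tfrac14,\tfrac13],\qquad x(\xi)=\tfrac12+\sum_j\frac{\xi_j}{T_j}\in[0.5,0.51].$$
Arm 1 has mean $b\,(1-u(\xi))$ and arm 2 has mean $x(\xi)$. Arm 1 is optimal exactly when $b=1$, and the gap then exceeds $1/7$.

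With prior probability $1/2$ we have $b=1$, $\xi_j=1$ infinitely often, and $\xi_j=0$ whenever $\varepsilon_j=0$. Fix such an instance, and write $u=u(\xi)$ and $x=x(\xi)$. We show that
$$R(T_j)\ge c\,\ell_j/\varepsilon_j\qquad\text{for all large }j\text{ with }\xi_j=1, \tag{4}$$
where $c>0$ is a numerical constant. Since $\ell_j=\log T_j/\log20$, this proves the theorem.

**The posterior odds.** Draw the observations of both arms in advance. Suppose that arm 1 has been played $\ell$ times, always returning 0, and that arm 2 has been played $n$ times. The posterior odds of $b=1$ are
$$o_{\ell,n}=\mathbb E\big[u(\xi')^\ell\ \big|\ \text{first $n$ observations of arm 2}\big]\in[4^{-\ell},3^{-\ell}],$$
where $\xi'$ denotes the unknown bits.

Let $\mathcal E$ be the event that the empirical mean $\hat x_n$ of arm 2 is within $1/(10T_{j-1})$ of $x$ for all $n\ge2^{\ell_j}$. Since $2^{\ell_j}/T_{j-1}^2=2.56^{\ell_{j-1}}$, Hoeffding's inequality gives $\mathbb P_\nu(\mathcal E)\to1$. We claim that on $\mathcal E$, for large $j$,
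$$o_{\ell,n}\le\bar o_\ell:=5e^{12}\varepsilon_ju^\ell\qquad(\ell_j\le\ell<2\ell_j,\quad 2^{\ell_j}\le n\le T_j). \tag{5}$$

Let $G$ be the set of $\xi'$ that agree with $\xi$ on the first $j-1$ bits. Its prior mass is at least $j^{-2j}$. Consider the log-likelihood ratio of $x(\xi')$ to $x$ after $n$ observations.

* If $\xi'\in G$, then $|x(\xi')-x|\le2/T_j$, so this ratio lies in $[-6,6]$.
* If $\xi'\notin G$, then $|x(\xi')-x|\ge1/(2T_{j-1})$. The ratio is at most $n[5(\hat x_n-x)^2-2(\hat x_n-x(\xi'))^2]\le-n/(4T_{j-1}^2)$.

Consequently,
$$o_{\ell,n}\le e^{12}\,\mathbb E[u(\xi')^\ell\mid G]+e^6j^{2j}\exp(-2.56^{\ell_{j-1}}/4), \tag{6}$$
where the expectation is under the prior. By independence,
$$\mathbb E[u(\xi')^\ell\mid G]=4^{-\ell}\exp\Big(\ell\sum_{i<j}\delta_i\xi_i\Big)\prod_{i\ge j}\big(1+\varepsilon_i(e^{\ell\delta_i}-1)\big).$$

Since $\ell\ge\ell_j$, we have $\varepsilon_je^{\ell\delta_j}\ge1$. So the factor $i=j$ is at most $2\varepsilon_je^{\ell\delta_j}$. For $i>j$, convexity gives $\varepsilon_i(e^{\ell\delta_i}-1)\le\ell/\ell_i$, so the remaining factors have product at most 2.

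Because $\xi_j=1$, it follows that $\mathbb E[u(\xi')^\ell\mid G]\le4\varepsilon_ju^\ell$. The last term of (6) is eventually below $j^{-2}16^{-\ell_j}\le\varepsilon_ju^\ell$. This proves (5).

**The regret.** Consider an auxiliary run with the same randomness, except that arm 1 always returns 0. It is at *level* $\ell$ when arm 1 has been played $\ell$ times. Let $\tau_\ell$ count the plays of arm 2 before level $\ell$ begins.

The number of plays of arm 2 at level $\ell$ lies stochastically between geometric variables of means $3^\ell$ and $4^\ell$. Hence
$$\mathbb P_\nu(\tau_{\ell_j}<2^{\ell_j})\le2^{\ell_j}3^{1-\ell_j},\qquad\mathbb E_\nu\tau_{2\ell_j}\le16^{\ell_j}.$$
For large $j$ and each $\ell\in[\ell_j,2\ell_j)$, the event $\mathcal E\cap\{2^{\ell_j}\le\tau_\ell\le17^{\ell_j}\}$ therefore has probability at least $1/2$.

This event is determined by the observations of arm 2 and by the run before level $\ell$. Condition on these, and put $g_\ell=\lfloor1/(2\bar o_\ell)\rfloor$. For large $j$, we have $1/(4\bar o_\ell)\le g_\ell\le17^{\ell_j}$. On the event, the next $g_\ell$ rounds end before $T_j$. By (5), they all play arm 2 with probability at least $1/2$.

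The first $\ell$ true observations of arm 1 are zero with probability $u^\ell$, independently of the auxiliary run. In that case the two runs agree throughout level $\ell$. Summing over levels,
$$R(T_j)\ge\frac17\sum_{\ell=\ell_j}^{2\ell_j-1}u^\ell\cdot\frac14\cdot\frac1{4\bar o_\ell}=\frac{\ell_j}{560\,e^{12}\,\varepsilon_j},$$
which is (4). ∎

## D Proof of Theorem 5.4

### D.1 An Instance with Linear Regret

Take $L=5$ and $K=4$. Each displayed item $i$ is clicked independently with probability $\theta_i$, and the label is the sorted list. The prior says that known scores $f$ are accurate up to an unknown scale $s$:
$$\theta_i=f_i+sz_i,\qquad f=(0.70,\,0.65,\,0.60,\,0.55,\,0.40),$$
with $(s,z)$ uniform on $[0,1]\times[-\frac14,\frac14]^5$. The true parameter is $(0.70,0.65,0.60,0.55,0.58)$. It is identifiable by Corollary 5.5. Near it, the prior density of $\theta$ is $8\big((4\|\theta-f\|)^{-4}-1\big)$, which is continuous and positive.

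A sample displays item 5 only if $s\ge0.3$. Draw the clicks of items 1 to 4 in advance. Let $q_n<1$ be the posterior probability of $\{s\ge0.3\}$ after $n$ rounds without item 5.

By the law of the iterated logarithm, $Q_{n+1}=O(\log\log n)$ uniformly on $\{s\le n^{-1/2}\}$, almost surely. Hence $\int e^{-Q_{n+1}}d\pi\ge n^{-1/2-o(1)}$. On $\{s\ge0.3\}$, Pinsker's inequality and integration over $z_1,\dots,z_4$ bound the same integral by $O(n^{-2})$.

Thus $q_n\le n^{-3/2+o(1)}$, which is summable. Item 5 is never displayed with probability at least $\mathbb E_\nu\prod_n(1-q_n)>0$. On that event the regret is $0.03$ per round. ∎

### D.2 Repairing a Prior

A *table* $c=(c_{a,y})$ records how often each arm produced each observation. Put $n_a=\sum_yc_{a,y}$. The associated function $Q$ is
$$Q_c(\lambda)=\sum_{a,y}\psi\big(c_{a,y},\,n_a\lambda_a(y)\big),\qquad\psi(c,x)=c\log(c/x)-c+x\ge0 .$$
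Let $d_0=|\mathcal A||\mathcal Y|$ and $B=d_0+6$. For an integer $k\ge1$ and $\lambda'\in\mathcal M$, let $\mathcal T_k(\lambda')$ be the set of tables with total at most $e^k$ and $Q_c(\lambda')\le Bk$.

**Lemma D.1.** *The set $\mathcal T_k(\lambda')$ can be split, measurably in $\lambda'$, into at most $Ck^{6d_0}$ classes, with $C$ independent of $\lambda'$. For any two tables $c,c'$ in one class, $|\min(Q_c,Bk)-\min(Q_{c'},Bk)|\le1$ everywhere.*

*Proof.* Fix a pair $(a,y)$. Write $c$ and $n$ for its counts, and put $q_0=\lambda'_a(y)$. It suffices to find $O(k^6)$ cells of pairs $(c,n)$ within which the function $q\mapsto\min(\psi(c,nq),Bk)$ varies by at most $1/d_0$.

If $c=0$, this function is $\min(nq,Bk)$, which is $Bk$-Lipschitz in $\log n\in[0,k]$. The case $n=0$ gets its own cell.

If $c\ge1$, then $q_0>0$, and the truncated function equals $Bk$ at $q=0$. Put $h(v)=e^v-1-v$, $\alpha=\log c\in[0,k]$ and $\zeta=\sqrt c\,\log(nq_0/c)$. For $q>0$,
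$$\psi(c,nq)=e^\alpha\,h\big(\log(q/q_0)+\zeta e^{-\alpha/2}\big).$$
Both $|v|$ and $|h'(v)|$ are $O(\sqrt{h(v)}+h(v))$. Since $\psi(c,nq_0)\le Bk$, we get $|\zeta|=O(k)$.

Wherever the displayed expression is at most $Bk$, its derivative in $\zeta$ is $O(k)$ and its derivative in $\alpha$ is $O(k^2)$. Its truncation is therefore $O(k^2)$-Lipschitz in $(\alpha,\zeta)$, on a box of side $O(k)$. A grid with $O(k^6)$ cells suffices. ∎

**Construction.** Define a Markov kernel $P$ on $\mathcal M$. From $\lambda'$, proceed as follows.

1. Draw $k\ge1$ with probability proportional to $k^{-2}$. Draw a label $b$ uniformly among those occurring in $\mathcal M$.
2. With probability $1/2$, draw $c$ uniformly among all tables of total at most $e^k$. Otherwise, draw a class of $\mathcal T_k(\lambda')$ uniformly and let $c$ be its lexicographically first table.
3. Move to a fixed minimiser of $Q_c$ among the instances with label $b$.

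In the manner of Rubio de Francia's iteration, set
$$\pi=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\pi^0P^j .$$
Then $\pi\ge(1-\varepsilon)\pi^0$ and $\pi\ge\varepsilon\,\pi P$.

**Lemma D.2.** *Let $t\ge3$ and $k=\lceil\log t\rceil$. For every history, every $\lambda\in\mathcal M$ with $Q_t(\lambda)\le3k$, and every $x\in[0,6k]$,*
$$\pi_t(\{Q_t\ge x\})\le k^C\,e^{Q_t(\lambda)-x}\,\pi_t\big(a^*(\lambda)\big). \tag{7}$$

*Proof.* Let $E$ be the set of instances with label $a^*(\lambda)$ and with $Q_t\le Q_t(\lambda)+2$.

If $Q_t(\lambda')\le Bk$, the observed table lies in $\mathcal T_k(\lambda')$. With probability at least $k^{-C}$, the kernel selects this $k$, the label $a^*(\lambda)$ and the class of the observed table. It then lands in $E$. This follows from Lemma D.1, applied at $\lambda$ and at the minimiser, since $3k+2<Bk$.

From any $\lambda'$, the kernel also selects that label and the observed table itself with probability at least $k^{-C}e^{-d_0k}$. As $\pi\ge\varepsilon\pi P$,
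$$\pi(E)\ge k^{-C}\big[\pi(\{Q_t\le Bk\})+e^{-d_0k}\big].$$
On the other hand, since $x\le6k$,
$$\int_{\{Q_t\ge x\}}e^{-Q_t}\,d\pi\le e^{-x}\big[\pi(\{Q_t\le Bk\})+e^{-d_0k}\big].$$
Dividing by $\int_Ee^{-Q_t}d\pi\ge e^{-Q_t(\lambda)-2}\pi(E)$ gives (7). ∎

We now check that every $\nu\in\mathcal M$ is regular under this prior. Inequality (1), Lemma A.2 and Appendix B then complete the proof.

**(R1).** By Lemma A.1, $Q_t(\nu)\le3\log t$ except with probability $t^{-3+o(1)}$. In that case, (7) with $\lambda=\nu$ shows that each sample has $Q_t>6\log t$ with probability at most $t^{-3+o(1)}$.

**(R2).** Apply (7) with $\lambda=\nu$ and $x=0$. For large $t$, $s\in[t/2,t)$ and $z\ge t^{-2}$, the inequality $\pi_s(a^*)\le z$ forces $Q_s(\nu)\ge\log(1/z)-C\log\log t$. If this threshold is at least 2, Lemma A.1 gives (R2). Otherwise (R2) holds trivially with a larger $C$.

**(R3).** Apply Lemma A.1 with $T=2^{j+1}$ and $x=\sqrt j$, to the stopping times $1$ and $\sigma_i$ for $i\le j$. By Borel–Cantelli, almost surely, the three quantities $Q_t(\nu)$, $Q_{\sigma_i}(\nu)$ and $Q_{\sigma_i,t}(\nu)$ are $O(\sqrt{\log t})$ for all large $i$ and all $t\ge\sigma_i$.

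By (7) with $\lambda=\nu$ and the conditional Borel–Cantelli lemma, all late samples satisfy $Q_t\le(1+\gamma)\log t$. By (7) at round $\sigma_i$ with $x=0$, every $\lambda$ whose label differs from $a^*$ satisfies
$$Q_{\sigma_i}(\lambda)\ge(1-\gamma)\log2^i-O(\log\log t).$$
Log-likelihood ratios add over consecutive windows:
$$Q_t(\lambda)-Q_t(\nu)=\big[Q_{\sigma_i}(\lambda)-Q_{\sigma_i}(\nu)\big]+\big[Q_{\sigma_i,t}(\lambda)-Q_{\sigma_i,t}(\nu)\big].$$
For large $i$, a sample with a wrong label therefore satisfies
$$Q_{\sigma_i,t}(\lambda)\le(1+\gamma)\log t-(1-\gamma)\log2^i+o(\log t)\le\log(t/2^i)+3\gamma\log t .\qquad∎$$

## E The Constant $H$ for Click Models

### E.1 Proof of Corollary 5.5

A list other than $a^*$ has *type* $(k,j)$ if it starts with $(1,\dots,k-1,j)$ and $j>k$. Let $\lambda\in\mathrm{Alt}_a$, where $a$ has type $(k_0,j)$. In the order of $\lambda$, item $j$ precedes every other item outside $\{1,\dots,k_0-1\}$. Hence, for $k_0\le k\le\min(K,j-1)$,
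$$\rho_\lambda(1,\dots,k-1,j)\ge\rho_\lambda(1,\dots,k)=\rho_k>\rho_{k,j}.$$
The case $k=k_0$ proves identifiability. By data processing, $\mathrm{KL}(\nu_b,\lambda_b)\ge\mathrm{kl}(\rho_{k,j},\rho_k)$ for every list $b$ of type $(k,j)$ with $k$ in this range.

Let $w\in\mathcal W$, and let $W_{k,j}$ be its total weight on type $(k,j)$. Fix an item $j$ with some $W_{k,j}>0$, and let $k_0$ be the smallest such $k$. The witness of a positively weighted list of type $(k_0,j)$ gives
$$\sum_kW_{k,j}\,\mathrm{kl}(\rho_{k,j},\rho_k)\le1 .$$
The result follows from $\sum_aw_a\Delta_a\le\sum_{j,k}W_{k,j}\bar\Delta_{k,j}$. ∎

### E.2 Proof of Corollary 5.6

Let $e_{a,j}$ be the probability under $\nu$ that item $j$ is examined in list $a$. An alternative with parameters $\theta'$ has $\theta_i'=\theta_i$ for $i\le K$. By the chain rule, its divergence on $a$ is $\sum_{j>K}e_{a,j}\,\mathrm{kl}(\theta_j,\theta'_j)$.

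Let $w\in\mathcal W$. In each list $a$ with $w_a>0$, match the displayed items $j>K$ with the omitted items $i(a,j)\le K$. Replacing them one at a time from the bottom of the list, as in Kveton et al. (2015), gives
$$\Delta_a\le\sum_{j\in a,\ j>K}e_{a,j}\big(\theta_{i(a,j)}-\theta_j\big).$$

Fix an item $j>K$ that occurs in the support of $w$, and let $i$ be the best item matched with it. The witness of the corresponding list displays $j$ and omits $i$, so $\theta'_j\ge\theta_i$. Hence $\sum_aw_ae_{a,j}\le1/\mathrm{kl}(\theta_j,\theta_i)$. The contribution of $j$ is then at most
$$\frac{\theta_i-\theta_j}{\mathrm{kl}(\theta_j,\theta_i)}\le\frac{\theta_K-\theta_j}{\mathrm{kl}(\theta_j,\theta_K)},$$
by convexity of $\mathrm{kl}(\theta_j,\cdot)$.

Equality is reached by giving each list $a=(1,\dots,K-1,j)$, $j>K$, the weight $1/(e_{a,j}\,\mathrm{kl}(\theta_j,\theta_K))$. Its witness raises only $\theta_j$, to $\theta_K$. The last inequality of the corollary follows from $\mathrm{kl}(p,q)\ge(q-p)^2/(2q)$ for $p<q$. ∎

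### E.3 Proof of Corollary 5.7

Let $w\in\mathcal W$ and $w_a>0$. The witness of $a$ gives this arm a mean of at least $\mu_{a^*}$. Data processing yields $w_a\,\mathrm{kl}(\mu_a,\mu_{a^*})\le1$, which is the first bound.

For the second, write the mean rewards as $\langle x_b,\vartheta\rangle$ with $x_b\in\mathbb R^d$, and put $V=\sum_bw_bx_bx_b^\top$. Let $u$ be the parameter of the witness minus that of $\nu$. Then $\langle x_a,u\rangle\ge\Delta_a$, and Pinsker's inequality gives $u^\top Vu\le1/2$.

Since $x_a$ lies in the range of $V$, Cauchy–Schwarz gives $\Delta_a^2\le x_a^\top V^+x_a/2$, where $V^+$ is the pseudo-inverse. The trace identity of optimal design then yields
$$\sum_aw_a\Delta_a^2\le\tfrac12\operatorname{tr}(V^+V)\le\frac d2 .$$
Dividing by $\Delta_{\min}$ concludes. ∎
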